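# The Price of Acting on an Imitator: Cubic-Horizon Lower Bounds for Adversarial Policy Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bui, Mai and Nguyen attack a fixed victim in a Markov game by training an adversary together with an imitator, whose predictions the adversary reads. We determine how accurate this imitator can be when the victim is a deterministic binary policy from a known class of VC dimension $d$. Let $H$ be the effective horizon, $n$ the number of episodes per update, and $\epsilon$ the KL radius of the adversary's updates. For $\epsilon\ge e^{-H}$, the minimax long-run probability that a deterministic imitator errs during an episode is
$$\Theta\Big(\min\big\{1,\;H^3\epsilon+H(d/n)^{2/3}\epsilon^{1/3}\big\}\Big).$$
No amount of data removes the term $H^3\epsilon$, although it drops to $O(H\epsilon)$ if the adversary ignores the predictions. Randomization helps only logarithmically: for $n\ge d\epsilon^{-6}$, the minimax error of randomized imitators is $\Theta(\min\{1,H\epsilon(1+H/\ln(n/d))^2\})$. Our analysis also gives the optimal expected error, with no logarithmic factor, for realizable learning from sequences that are revealed only up to the learner's first mistake.

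## 1 Introduction

A trained agent can be defeated by an opponent that has learned to exploit it [2]. Bui, Mai and Nguyen [1] strengthen this attack with an imitator of the victim. At each step the imitator predicts the victim's move, and the adversary takes the prediction as an input. After each batch of episodes, the imitator is refitted and the adversary takes a trust-region step.

The guarantee for this procedure is a stability theorem [1, Section 4.3]. An imitator that is optimal against one adversary policy loses $O(H^2\sqrt\epsilon)$ against another policy within KL divergence $\epsilon$. The objective has range $O(H)$, so this suggests that steps of size $\epsilon\ll H^{-2}$ are safe.

That theorem concerns adversaries that read only the state. When the adversary also reads the prediction, a wrong prediction changes the rest of the episode. It can hide the states at which the imitator would have erred next. Errors are then found one after another, while the adversary keeps moving toward new states. We ask what accuracy any imitation algorithm can guarantee in this loop.

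For deterministic binary victims from a VC class, we prove the following.

1. Every deterministic imitator can be forced to have error $\Omega(\min\{1,H^3\epsilon\})$ indefinitely, whatever the batch size. Consequently the $O(H^2\sqrt\epsilon)$ guarantee does not extend to the training loop of [1], even with exact training.
2. Any learner that fits its data within the class matches our full lower bound for deterministic imitators, up to an absolute constant, provided $\epsilon\ge e^{-H}$.
3. Randomized imitators gain at most a factor $O(\ln^2(2+n/d))$ over this lower bound. We find their exact rate for $n\ge d\epsilon^{-6}$.

Finally, we consider a fixed distribution of sequences of length at most $D$, each revealed up to the learner's first mistake. In the realizable case, the optimal expected error after $m$ runs is $\Theta(\min\{1,dD/m\})$. The best earlier upper bound we know of has additional polylogarithmic factors [5].

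## 2 Related Work

*Imitation learning.* The imitator of [1] is a variant of GAIL [3], and the adversary is updated by methods such as TRPO [4]. Given complete i.i.d. demonstrations, a deterministic expert can be learned with no dependence on the horizon. Foster, Block and Misra [6] show this for finite classes, and Li [7] obtains the optimal rate for VC classes. In games, matching the demonstrations need not protect against an opponent who deviates [8]. Here the opponent deviates slowly and the imitator keeps learning.

*Learning from first mistakes.* The closest work is that of Čertík [5], who studies sequences from one fixed distribution, revealed up to the deployed rule's first error. In the realizable case, he reaches error $\alpha$ with $\widetilde O(dD/\alpha)$ runs. He also shows that proper learners need $\Omega(dD/\alpha)$ runs and $\Omega(D)$ distinct deployed rules. His results cover agnostic learning and high-probability guarantees, which ours do not. Our lower bound combines this kind of censoring with an adversary that moves. Our upper bound allows such movement and removes the logarithms in the realizable case.

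*Learning under drift.* Balancing estimation error against accumulated drift is classical [9, 10], and Zaichyk [11] measures drift in the Fisher–Rao metric. Our exponent $1/3$ comes from such a balance. Our subject is the additional cost in $H$ caused by acting on the predictions.

*Tools.* The hard victims use the infinite mistake tree of threshold functions [12]. The upper bounds use double sampling [13], with a coupling to i.i.d. data in the spirit of smoothed online learning [14, 15]. Removing a logarithm by restricting to earlier error regions goes back to Simon [16] and Hanneke [17]. Our charging argument is related to the dyadic arguments of monotonicity testing [18].

## 3 Joint Training Framework

We consider a two-player Markov game with countable state and action sets. The victim has two actions and follows a fixed policy $f$ from a known class $\mathcal F\subseteq\{0,1\}^{\mathcal S}$ of VC dimension at most $d$, where $d\ge1$. An episode continues after each step with probability $\gamma\in[1/2,1)$, so its expected length is $H=1/(1-\gamma)$.

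At state $s$, the imitator $g$ issues a prediction $\tilde a$. The adversary plays $b\sim\pi(\cdot\mid s,\tilde a)$, and the victim plays $f(s)$. All states and actions are observed. Define
$$\operatorname{err}(g,\pi)=\Pr[\text{the episode contains a wrong prediction}].$$

Iteration $t$ consists of $n$ independent episodes played by a pair $(g_t,\pi_t)$. A *learner* chooses $g_t$ from the past. An *update rule* chooses $\pi_t$ from the past, subject to
$$\sup_{s,\tilde a}\;\mathrm{KL}\big(\pi_t(\cdot\mid s,\tilde a)\,\|\,\pi_{t+1}(\cdot\mid s,\tilde a)\big)\le\epsilon,\qquad 0<\epsilon\le\tfrac12. \tag{1}$$

A *deterministic* imitator is any map $\mathcal S\to\{0,1\}$. The learner may choose this map at random. A *randomized* imitator may also use private coins and the history of the current episode. This includes the stationary stochastic policies of [1].

Write $e_t=\mathbb E\operatorname{err}(g_t,\pi_t)$ and $N=n/d$. The *long-run error* is $\limsup_T T^{-1}\sum_{t\le T}e_t$. Minimax statements refer to the worst class, game, victim and update rule. The letters $c,C$ denote positive absolute constants, which we do not optimize. All proofs are in the appendix.

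## 4 Limits of Victim Imitation Learning

### 4.1 A Blocking Game

The game starts at a *hub*. For each $i\in\{1,\dots,d\}$ and finite binary string $v$, it has a *live* state $(i,v)$ and an absorbing state $(i,v)^\dagger$. The states with index $i$ form *tree $i$*.

- At the hub, the adversary either waits there or names a tuple $(v_1,\dots,v_d)$ of strings. A tuple moves the game to $(i,v_i)$ for a uniformly random $i$.
- At $(i,v)$, the victim plays a bit $a$ and the adversary plays a bit $b$. The next state is $(i,va)$ if $b=a$, and $(i,va)^\dagger$ otherwise.
- The adversary's reward is $1-2^{-|v|}$ at $(i,v)$ and $(i,v)^\dagger$, and zero at the hub.

A victim is indexed by $d$ infinite binary strings $\omega=(\omega^1,\dots,\omega^d)$. It plays $1$ at $(i,v)$ if $\omega^i\ge v100\cdots$ lexicographically, and plays $0$ in all other cases. Thus, when $v$ is a prefix of $\omega^i$, it plays the next bit of $\omega^i$. This class is a product of $d$ threshold classes and has VC dimension $d$.

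At live states our adversary plays $b=\tilde a$, blocking where the imitator says the victim will go. One wrong prediction therefore ends the episode's progress down the tree.

### 4.2 Effects of the Feedback on the Imitation Error

**Theorem 4.1.** *In the blocking game, let the bits of $\omega$ be independent and fair. For each type of imitator there is a deterministic update rule satisfying (1) such that, for every learner and every $t$:*

*(a) with deterministic imitators,*
$$e_t\ge c\min\big\{1,\;H^3\epsilon+HN^{-2/3}\epsilon^{1/3}\big\};$$

*(b) with randomized imitators,*
$$e_t\ge c\min\Big\{1,\;H\epsilon\Big(1+\frac H{\ln(2+N)}\Big)^2+HN^{-2/3}\epsilon^{1/3}\Big\}.$$

*The learner may know the game and the rule. For each learner, the same bound holds for the long-run error against some fixed victim.*

A deterministic imitator uncovers at most two new levels of a tree per iteration on average, however many episodes it runs. It therefore needs about $H$ iterations to push its errors beyond the horizon. In $k$ updates the adversary can move probability of order $k^2\epsilon$ onto a new action, and it has about $H$ chances per episode to play that action. Taking $k\approx H$ gives $H^3\epsilon$.

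The update rule uses only observed play. Each of its updates also weakly increases the adversary's return when a stationary imitator is held fixed.

The feedback is essential. If the adversary ignores the predictions, then any $g_t\in\mathcal F$ that fits the previous batch satisfies
$$e_t\le 2H\epsilon+10\ln(e+NH)/N. \tag{2}$$

### 4.3 Effects of the Feedback on the Imitation Objective

Let $\beta$ be an adversary policy that reads only the state. Let $\mu_g$ be the discounted state–action occupancy when a stationary policy $g$ plays against $\beta$ in the victim's place. With zero entropy weight and adversary rewards $r(s)\in[0,1]$, the enhanced objective of [1] is
$$\Phi(g\mid\beta)=\min_{D}\sum_{s,a}\Big[\mu_g(s,a)\big(\ln D(s,a)-r(s)\big)+\mu_f(s,a)\ln\big(1-D(s,a)\big)\Big].$$
We let the discriminator $D$ range over all functions with values in $[0.1,0.9]$. For a pair $(g,\pi)$, let $\beta$ be the policy induced by feeding $g$'s predictions to $\pi$, and set
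$$\operatorname{gap}(g,\pi)=\sup_{g'}\Phi(g'\mid\beta)-\Phi(g\mid\beta).$$

**Corollary 4.2.** *In Theorem 4.1, if the imitators are stationary, then $\mathbb E\operatorname{gap}(g_t,\pi_t)$ is at least $H/4$ times the stated bound. Conversely, in every game with rewards in $[0,1]$, a deterministic $g$ satisfies $\operatorname{gap}(g,\pi)\le4H\operatorname{err}(g,\pi)$.*

Take $\epsilon=H^{-3}$. If consecutive induced policies were within KL divergence $\epsilon$, the proof in [1] would bound the gap of an exactly trained imitator by $O(\sqrt H)$. Under (1), the gap is instead $\Omega(H)$ for deterministic imitators. This holds even if the learner is told the victim's move at every state reachable in past iterations, which permits exact training. For stationary stochastic imitators with polynomially many episodes per batch, the gap is $\Omega(H/\ln^2H)$.

This does not contradict the theorem of [1]. The induced policy can jump when the imitator changes, even though $\pi$ barely moves.

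## 5 Optimal Imitator Training

### 5.1 Consistent Refitting

Call a learner *consistent* if $g_t$ belongs to $\mathcal F$ and agrees with every victim move observed before iteration $t$. Such a learner needs no knowledge of $H$, $\epsilon$, the dynamics or the adversary.

**Theorem 5.1.** *For every game, victim $f\in\mathcal F$ and update rule satisfying (1), every consistent learner has*
$$\limsup_{t\to\infty}e_t\le C\Big(1+\frac{\ln(1/\epsilon)}H\Big)\Big(H^3\epsilon+HN^{-2/3}\epsilon^{1/3}\Big).$$

For $\epsilon\ge e^{-H}$ this matches Theorem 4.1(a). If also $n\ge d$, the minimax error of deterministic imitators is small exactly when $H^3\epsilon$ is small.

The main difficulty is that a direct VC argument multiplies the sampling term by a logarithm. To avoid this, we follow the position of the first mistake on a fixed trajectory as training proceeds. This position cannot keep advancing. If mistakes persist, then at some time scale they must fall in a short segment that was recently observed many times. At that scale we pay only for the entropy of the segment, and these costs are summable over scales.

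### 5.2 Training with Randomized Predictions

Let $L=\lfloor\frac14\log_2N\rfloor$ and $M=\lceil H\ln(1/\epsilon)\rceil$. The *burst learner* chooses a consistent hypothesis at each iteration and follows it, with one exception. In each episode, with probability $\epsilon$, it draws $K$ uniformly from $\{1,\dots,M\}$ and predicts by fair coins at steps $K,\dots,K+L-1$.

**Theorem 5.2.** *Let $N\ge\epsilon^{-6}$. For every game, victim $f\in\mathcal F$ and update rule satisfying (1), the burst learner has*
$$\limsup_{t\to\infty}e_t\le CH\epsilon\,(1+H/\ln N)^2 .$$

This matches Theorem 4.1(b). In particular, when $H^3\epsilon\le1$, recovering the error $O(H\epsilon)$ of (2) requires batches of size exponential in $H$.

### 5.3 Training on a Fixed Distribution

We now take the realizable case of the model in [5], on a countable domain. A *record* is a sequence of at most $D$ states, drawn from an arbitrary fixed law and labeled by $f\in\mathcal F$. In each run, the learner deploys a hypothesis and sees a fresh record up to and including the first mistake. The error of a predictor is the probability that it errs somewhere on a fresh record.

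**Theorem 5.3.** *Let $m$ be a power of two, and deploy any hypothesis in $\mathcal F$ consistent with the past in each of $m$ runs.*

*(a) The majority vote of the deployed hypotheses has expected error at most $CdD/m$.*

*(b) Any hypothesis in $\mathcal F$ consistent with all $m$ runs has expected error at most $Cd(D+\ln(e+m/d))/m$.*

*(c) For some class of VC dimension $d$, every learner, proper or not, has worst-case expected error at least $\frac14\min\{1,dD/(4m)\}$.*

## 6 Conclusion

Acting on an imitator's predictions raises its worst-case large-batch error from $O(H\epsilon)$ to order $\min\{1,H^3\epsilon\}$ when the imitator is deterministic. Randomization recovers only a squared logarithm of the batch size.

Three cases remain open. For $\epsilon<e^{-H}$, our deterministic bounds differ by a factor $O(\ln(1/\epsilon)/H)$. For randomized imitators with $\epsilon\ge e^{-H}$, our bounds match when $N\le1/(H^3\epsilon)$ or $N\ge\epsilon^{-6}$, and differ by at most $O(\ln^2(1/\epsilon))$ in between. Finally, our upper bounds do not cover stochastic victims or victims outside $\mathcal F$.

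## References

[1] T. V. Bui, T. Mai, T. H. Nguyen. Imitating opponent to win: Adversarial policy imitation learning in two-player competitive games. arXiv:2210.16915, 2022.

[2] A. Gleave, M. Dennis, C. Wild, N. Kant, S. Levine, S. Russell. Adversarial policies: Attacking deep reinforcement learning. ICLR, 2020.

[3] J. Ho, S. Ermon. Generative adversarial imitation learning. NeurIPS, 2016.

[4] J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. ICML, 2015.

[5] M. Čertík. Learning from first discrepancies with joint reset and pilot guarantees. arXiv:2611.13913, 2026.

[6] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

[7] Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.

[8] J. Tang, G. Swamy, F. Fang, Z. S. Wu. Multi-agent imitation learning: Value is easy, regret is hard. NeurIPS, 2024.

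[9] P. Bartlett. Learning with a slowly changing distribution. COLT, 1992.

[10] P. Long. The complexity of learning according to two models of a drifting environment. Machine Learning, 1999.

[11] S. Zaichyk. Learning under distributional drift: Prequential reproducibility as an intrinsic statistical resource. arXiv:2512.13506, 2025.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[13] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications, 1971.

[14] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.

[15] A. Block, A. Rakhlin, A. Shetty. On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987, 2024.

[16] H. U. Simon. An almost optimal PAC algorithm. COLT, 2015.

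[17] S. Hanneke. The optimal sample complexity of PAC learning. JMLR, 2016.

[18] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, M. Viswanathan. Spot-checkers. JCSS, 2000.

# Appendix

## A Deferred Proofs

### A.1 Proof of Theorem 4.1

Let the *frontier* $z_t^i$ be the longest string $va$ such that the victim was seen to play $a$ at the live state $(i,v)$ before iteration $t$. It is empty if there is no such string. Write $\mathbf z_t=(z_t^1,\dots,z_t^d)$.

In iteration $t$, our adversary names only tuples $\mathbf z_u$ with $u\le t$. Hence every visited live state lies on a path $\omega^i$. Given the past, the bits beyond the frontiers remain independent and fair. At the hub, the adversary ignores the prediction and names a tuple with a fixed total probability $p\le1/H$.

*Speed of the frontier.* An episode enters tree $i$ with probability at most $Hp/d$. Let $\Delta$ be the growth of $|z^i|$ in one iteration. If $\Delta>j$, some episode entered tree $i$ and correctly predicted the first $j$ unrevealed bits. A union bound gives
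$$\Pr[\Delta>j]\le\min\{1,NHp\,2^{-j}\},\qquad j\ge0.$$
A deterministic imitator makes the same predictions in all episodes, so for it we also have $\Pr[\Delta>j]\le2^{-j}$. This last bound remains valid if the learner sees every reachable state. Summing over $j$,
$$\mathbb E\Delta\le\min\{2NHp,\;L_0\},$$
where $L_0=2$ in case (a) and $L_0=3+\log_2(1+N)$ in case (b).

*Parameters.* Of the following two choices, take the one with larger $p$:
$$p=\min\Big\{\frac1H,\;\frac\epsilon4\max\Big(1,\frac H{L_0}\Big)^2\Big\},\quad\nu=L_0;$$
$$p=\min\Big\{\frac1H,\;\Big(\frac\epsilon{16N^2}\Big)^{1/3}\Big\},\quad\nu=2NHp.$$
Put $w=1+\lfloor H/\nu\rfloor$, so that $w\ge\max\{1,H/\nu\}$. Both choices satisfy
$$\mathbb E\Delta\le\nu,\qquad (w-1)\nu\le H,\qquad 4p/w^2\le\epsilon.$$
It suffices to prove $e_t\ge Hp/512$.

*The update rule.* Divide the iterations into stages of length $w$. Consider a stage starting at iteration $u$. Let $Q$ be the conditional law of the named tuple in iteration $u-1$, with $Q=\delta_{\mathbf z_1}$ if $u=1$. In the $j$-th iteration of the stage, the hub policy is
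$$(1-p)\,\delta_{\rm wait}+p\big[(1-x_j^2)Q+x_j^2\delta_{\mathbf z_u}\big],\qquad x_j=\frac j{\sqrt2\,w}.$$
The value $j=0$ describes the preceding policy. By data processing and $\mathrm{KL}\le\chi^2$, each update has divergence at most
$$p\,\frac{(x_j^2-x_{j-1}^2)^2}{x_j^2(1-x_j^2)}\le8p(x_j-x_{j-1})^2=\frac{4p}{w^2}\le\epsilon .$$
The policy never changes at other states, so (1) holds.

*The error.* At every iteration $t$, some tuple $\mathbf z_u$ with $t-u\le2(w-1)$ has probability at least $p/4$. In the first stage, and at the last iteration of any stage, take $u$ to be the start of the current stage. Otherwise take the start of the previous stage.

An episode enters a tree through this tuple with probability at least
$$\frac{\gamma p/4}{1-\gamma(1-p)}\ge\frac{Hp}{16}.$$
Suppose it enters tree $i$, and put $\Delta_i=|z_t^i|-|z_u^i|$. With probability $\gamma^{\Delta_i}$ it lasts at least $\Delta_i$ more steps. It then either contains a wrong prediction before the frontier, or reaches the frontier and errs there with probability $1/2$.

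Since $\mathbb E\Delta_i\le2(w-1)\nu\le2H$, Jensen's inequality gives $\mathbb E\gamma^{\Delta_i}\ge\gamma^{2H}\ge1/16$. Hence $e_t\ge Hp/512$, even counting only errors at live states. The reverse Fatou lemma, applied to the average over $\omega$, gives the claim for a fixed victim. ∎

*The updates improve the return.* Fix a stationary imitator, and let $V$ be the adversary's value. Let $s,s'$ be consecutive live states on a path $\omega^i$. Rewards increase with depth, so $V(s')\ge Hr(s')\ge Hr(s)$. The successor of $s$ has value either $V(s')$ or $Hr(s')$. Therefore $V(s)\le r(s)+\gamma V(s')\le V(s')$. Each update keeps $p$ fixed and moves probability to entry points that are at least as deep.

### A.2 Proof of Corollary 4.2

Put $T=\frac12\|\mu_g-\mu_f\|_1$. For $x,y\ge0$, the concave function $x\ln D+y\ln(1-D)$ attains its minimum over $[0.1,0.9]$ at an endpoint. The minimum equals $\frac{x+y}2\ln0.09-\frac{|x-y|}2\ln9$. Both occupancies have mass $H$, so
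$$\Phi(f\mid\beta)-\Phi(g\mid\beta)=T\ln9+\sum_{s,a}r(s)(\mu_g-\mu_f)(s,a).$$
The last sum has absolute value at most $T$. Hence $f$ maximizes $\Phi$, and $T\le\operatorname{gap}(g,\pi)\le4T$.

For deterministic $g$, couple the episodes played by $g$ and $f$ until their first disagreement. The expected number of steps from that point on is $H$. Thus $T\le H\operatorname{err}(g,\pi)$.

In the blocking game, let $W$ consist of the states $(i,v)$ and $(i,v)^\dagger$ for which $v$ is not a prefix of $\omega^i$. The victim never enters $W$, and no episode leaves it.

When $g$ plays against $\beta$, the move and the prediction at a live state are independent draws from $g$. Until one of them is wrong, the states agree with those of an episode against the victim. At the first live state where one is wrong, the move is wrong with conditional probability at least $1/2$. The episode then enters $W$ with probability $\gamma\ge1/2$.

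Therefore $T\ge\mu_g(W)$ is at least $H/4$ times the probability of a wrong prediction at a live state. That probability was bounded in A.1. ∎

### A.3 Two Tools, and Proof of (2)

An *ideal trajectory* is the state sequence of an episode in which all predictions are correct. Let $P_t$ be its law under $\pi_t$. For deterministic $g$, let $\sigma_g(\tau)$ be the first position of $\tau$ where $g\ne f$, or $\infty$ if there is none.

An episode of $(g,\pi_t)$ can be coupled with $\tau\sim P_t$ so that it follows $\tau$ through position $\min\{\sigma_g(\tau),|\tau|\}$. Hence $\operatorname{err}(g,\pi_t)=P_t(\sigma_g<\infty)$.

Under any such law $P$, a trajectory begins with a given sequence $z$ with probability $HP(z)$. It follows that, for every set $B$ of nonempty sequences,
$$P(\tau\text{ with its last }\ell\text{ states deleted lies in }B)=\gamma^\ell P(B). \tag{3}$$

**Lemma A.1.** *Let $P,P'$ be the ideal laws of iterations at most $k$ apart, and let $\eta=Hk^2\epsilon$. Then $P'(B)\le2P(B)+2\eta$ for every set $B$. Moreover, the set*
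$$G=\{\tau:\ P'(z)\ge P(z)/4\text{ for every nonempty prefix }z\text{ of }\tau\}$$
*satisfies $P(G^c)\le4\eta$. Here $\tau$ counts as a prefix of itself.*

*Proof.* The chain rule and data processing give $\mathrm{KL}(P_t\|P_{t+1})\le H\epsilon$. Since $\|\sqrt{P_t}-\sqrt{P_{t+1}}\|_2^2\le\mathrm{KL}(P_t\|P_{t+1})$, the triangle inequality yields $|\sqrt{P(B)}-\sqrt{P'(B)}|\le\sqrt\eta$. This proves the first claim.

Partitioning $G^c$ by its shortest violating prefix shows that $P'(G^c)\le P(G^c)/4$. Hence $\frac12\sqrt{P(G^c)}\le\sqrt\eta$. ∎

**Lemma A.2.** *Let $Z_1,\dots,Z_m$ be i.i.d., and let each value $z$ carry a fixed finite set $A(z)$ of states. Let $S_i(z)\subseteq A(z)$, where the map $S_i$ is determined by $Z_1,\dots,Z_{i-1}$ and independent auxiliary randomness. Let $h\in\mathcal F$ be a data-dependent hypothesis that agrees with $f$ on every $S_i(Z_i)$. For an independent copy $Z$ and any $0<\theta\le1$,*
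$$\mathbb E\sum_{i=1}^m\Pr_Z[h\ne f\text{ somewhere on }S_i(Z)]\le\tfrac32d\ln\tfrac1\theta+3\theta m\,\mathbb E|A(Z)|.$$

*Proof.* Draw $m$ independent pairs of samples. In pair $i$, a fair coin selects one member as $Z_i$ and the other as a ghost sample $Z_i'$. Let $Y_i(g,z)$ indicate that $g\ne f$ somewhere on $S_i(z)$.

Condition on the pairs and on the auxiliary randomness. For fixed $g$, the product
$$\prod_i\big(1-Y_i(g,Z_i)\big)\,2^{Y_i(g,Z_i')}$$
has expectation at most one. Indeed, given the earlier coins, factor $i$ has mean $1$, $1$ or $0$ according as zero, one or two members of the pair have $Y_i=1$.

The product depends only on the values of $g$ on at most $K=\sum_i(|A(Z_i)|+|A(Z_i')|)$ states. By Sauer's lemma, the number of such patterns is at most $\sum_{j\le d}\binom Kj\le\theta^{-d}e^{\theta K}$. Summing over patterns bounds the conditional expectation of $2^{\sum_iY_i(h,Z_i')}$ by $\theta^{-d}e^{\theta K}$.

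Apply Jensen's inequality, average over the pairs, and use $1/\ln2\le3/2$. The claim follows because the ghost samples are independent of $h$ and the maps $S_i$. ∎

Apply Lemma A.2 to the $n$ actual episodes of one iteration. Let $S_i=A$ contain all visited states, and take $\theta=1/(e+NH)$. Every $h\in\mathcal F$ consistent with that iteration satisfies
$$\mathbb E\Pr[\text{a fresh episode of that iteration visits a state where }h\ne f]\le\frac{5\ln(e+NH)}N. \tag{4}$$
If the adversary ignores the predictions, actual and ideal trajectories have the same law. Then (4) and Lemma A.1 give (2).

### A.4 Proof of Theorem 5.1

Let $k$ be a power of two and let $t>k$. Number the $m=kn$ episodes of iterations $t-k,\dots,t-1$ as $1,\dots,m$. Episode $m+1$ is the first episode of iteration $t$. Write $P^j$ and $\sigma^j$ for the ideal law and the first-mistake map of episode $j$.

Put $P=P^1$ and $\eta=Hk^2\epsilon$. Let $G^j$ be the set in Lemma A.1 for the pair $(P,P^j)$. For an interval $J$ of episodes, define
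$$O_J(\tau,x)=\#\{i\in J:\ \tau\in G^i,\ \sigma^i(\tau)\ge x\}.$$
This counts opportunities to observe position $x$ of $\tau$.

**Lemma A.3.** *Let $A(\tau)\subseteq\{1,\dots,|\tau|\}$ be determined at the start of $J$. Let episode $j$ belong to a later iteration than all of $J$. For $0<\theta\le1$,*
$$\mathbb E\sum_\tau P(\tau)\,\mathbf 1[\sigma^j(\tau)\in A(\tau)]\,O_J(\tau,\sigma^j(\tau))\le6d\ln\tfrac1\theta+3\theta|J|\,\mathbb E\sum_\tau P(\tau)|A(\tau)|.$$

*Proof.* Condition on the past at the start of $J$. Draw i.i.d. variables $Z_i\sim\frac14P+\frac34\delta_\bot$ for $i\in J$, where $\bot$ is a dummy value with no states.

If $Z_i\in G^i$, use $Z_i$ as the ideal trajectory of episode $i$. Otherwise draw that trajectory from the normalization of the nonnegative measure $P^i-\frac14P\mathbf 1_{G^i}$. The resulting law is $P^i$. Generate the actual episode from its ideal trajectory with fresh randomness. This leaves the law of the training run unchanged.

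For $z\in G^i$, let $S_i(z)$ consist of the states at positions $x\in A(z)$ with $x\le\sigma^i(z)$. Let it be empty for other $z$. All states in $S_i(Z_i)$ are observed, so the hypothesis of episode $j$ is correct on them. Apply Lemma A.2 and multiply by four. ∎

Let $\ell$ be a power of two. Call $j\le m$ a *counted mistake* on $\tau$ if $\tau\in G^j$ and $\sigma^j(\tau)<\infty$. Call it *late* if moreover $\sigma^j(\tau)>|\tau|-\ell$, and *early* otherwise.

**Lemma A.4.** *Let $\delta\le1$ be a power of $1/2$. Let $I$ be an interval of whole iterations containing $w$ episodes, and suppose $\Lambda=\delta w/\ell$ is a positive multiple of $n$. For any set $U$ of trajectories determined at the start of $I$,*
$$\mathbb E\sum_{\tau\in U}P(\tau)\,\#\{\text{late mistakes on }\tau\text{ in }I\}\le9\delta w\,\mathbb EP(U)+36d\ell\delta^{-3}.$$

*Proof.* Halve $I$ repeatedly until the blocks have length $\Lambda$. A block has *level $r$* if its length is $\Lambda2^r$. Put $\kappa_r=\delta\Lambda2^{r/2}$.

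*The charging scheme.* Fix $\tau\in U$. We assign a base position $F_B$ to each block $B$, starting with $F_I=\max\{0,|\tau|-\ell\}$. Suppose $B$ has left half $J$ and right half $J'$, both of level $r$. Let $x_J$ be the largest $x\in\{1,\dots,2^r\}$ with $O_J(\tau,F_B+x)\ge\kappa_r$, or zero if there is none. Set
$$F_J=F_B,\qquad F_{J'}=F_B+x_J.$$
Each base is determined at the start of its block. A late mistake $j\in J'$ is *charged to $J$* if $F_J<\sigma^j(\tau)\le F_J+x_J$.

*Uncharged mistakes.* Let $R(B)$ be the sum of the thresholds $\kappa_r$ over all left halves strictly inside $B$. We claim that, for every integer $y\ge0$, the block $B$ has at most $\Lambda y+R(B)$ uncharged late mistakes with positions in $(F_B,F_B+y]$.

At level zero this is immediate, since $|B|=\Lambda$. For the inductive step, write $x=x_J$.

If $y\le x$, all relevant mistakes in $J'$ are charged, and the claim for $J$ suffices.

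If $y>x$, the uncharged mistakes in $J'$ have positions in $(F_{J'},F_{J'}+y-x]$. There are at most $\Lambda(y-x)+R(J')$ of them. For $J$ there are two cases.

- If $x=2^r$, it has at most $|J|=\Lambda x$ mistakes.
- Otherwise, it has at most $\Lambda x+R(J)$ uncharged mistakes in $(F_B,F_B+x]$. By maximality of $x$, it has fewer than $\kappa_r$ mistakes beyond that range.

Adding the two halves proves the claim.

Take $B=I$ and $y=\ell$. There are $w/(2\Lambda2^r)$ left halves of level $r$, and $\sum_{r\ge0}2^{-r/2}<4$. So the number of uncharged late mistakes is at most
$$\Lambda\ell+\frac{\delta w}2\sum_{r\ge0}2^{-r/2}\le3\delta w.$$

*Charged mistakes.* Let $J$ be a left half of level $r$. Apply Lemma A.3 with $\theta=\delta^24^{-r}$. For $\tau\in U$, take $A(\tau)$ to be the positions of $\tau$ in $(F_J,F_J+2^r]$. For other $\tau$, take it to be empty.

A mistake $j$ charged to $J$ has $\sigma^j(\tau)\in A(\tau)$ and $O_J(\tau,\sigma^j(\tau))\ge\kappa_r$. The expected mass of trajectories on which $j$ is charged to $J$ is therefore at most
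$$\frac{12d\big(\ln\frac1\delta+r\ln2\big)+3\delta^2\Lambda\,\mathbb EP(U)}{\delta\Lambda2^{r/2}}.$$
There are $w/2$ pairs $(J,j)$ at each level, and $w/\Lambda=\ell/\delta$. The total is at most
$$\sum_{r\ge0}2^{-r/2}\Big[\frac{6d\ell}{\delta^2}\Big(\ln\frac1\delta+r\ln2\Big)+\frac32\delta w\,\mathbb EP(U)\Big]\le\frac{36d\ell}{\delta^3}+6\delta w\,\mathbb EP(U).$$
Here we used $\ln2\sum_rr2^{-r/2}<6$ and $1+\ln(1/\delta)\le1/\delta$. ∎

Now let $\ell$ be the power of two in $[9H,18H)$. Let $X(\tau)$ be the number of counted mistakes on $\tau$, and put $q(\rho)=\mathbb EP(X\ge\rho m)$.

**Lemma A.5.** *Let $\rho\in\{1/4,1/16,\dots\}$ satisfy $2^{-20}\rho^2m/\ell\ge n$. Then*
$$q(\rho)\le2^{-11}q(\rho/4)+\frac{Cd\ell}{\rho^5m}. \tag{5}$$

*Proof.* Put $w=\rho m/4$ and $\delta=2^{-18}\rho$. Split the $m$ episodes into $4/\rho$ intervals of length $w$. By hypothesis, $\delta w/(\ell n)$ is a power of two that is at least one. Hence Lemma A.4 applies to each interval.

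Let $U_I$ consist of the trajectories with at least $w$ counted mistakes before $I$. Then $\mathbb EP(U_I)\le q(\rho/4)$.

Suppose $X(\tau)\ge4w$. If $\tau$ has at least $w$ early mistakes, deleting its last $\ell$ states leaves a trajectory with $X\ge w$, because every $G^j$ is closed under taking prefixes. By (3), such trajectories have expected mass at most $\gamma^\ell q(\rho/4)\le2^{-12}q(\rho/4)$.

Otherwise $\tau$ has fewer than $w$ early mistakes. The intervals with $\tau\notin U_I$ contain fewer than $2w$ counted mistakes in total. So at least $w$ late mistakes lie in intervals with $\tau\in U_I$. By Markov's inequality and Lemma A.4, these trajectories have expected mass at most
$$\frac{36\delta}\rho\,q(\rho/4)+\frac{576d\ell}{\rho^2\delta^3m}.$$
Since $36\delta/\rho\le2^{-12}$, the two cases give (5). ∎

We can now prove the theorem. Take $k\ge2^{29}H$, so that (5) applies with $\rho=1/4$. Put $\bar e=\max_{t-k\le u<t}e_u$. Markov's inequality and Lemma A.1 give $q(1/16)\le32(\bar e+\eta)$.

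They also show that the trajectories lying outside at least $m/4$ of the sets $G^j$ have mass at most $16\eta$. Any other trajectory with $X<m/4$ has $O_{\{1,\dots,m\}}(\tau,x)\ge m/2$ at every position $x$.

Apply Lemma A.3 with $J=\{1,\dots,m\}$ and $j=m+1$. Let $A(\tau)$ contain all positions, and take $\theta=1/(e+mH/d)$. We obtain
$$\mathbb EP(\sigma^{m+1}<\infty)\le q(1/4)+16\eta+\frac{18d\ln(e+mH/d)}m. \tag{6}$$
By Lemma A.1, $e_t$ is at most twice the left side plus $2\eta$. Combining these estimates,
$$e_t\le\tfrac12\bar e+B,\qquad B=C\Big(Hk^2\epsilon+\frac{H+\ln(e+kN)}{kN}\Big).$$
Induction gives $e_t\le2B+2^{-\lfloor(t-1)/k\rfloor}$.

Choose $k$ to be the least power of two that is at least $\max\{2^{29}H,(N\epsilon)^{-1/3}\}$. Both $Hk^2\epsilon$ and $H/(kN)$ are then $O(H^3\epsilon+HN^{-2/3}\epsilon^{1/3})$. Finally, $\ln(e+x)/x$ is decreasing. Treating $kN\le1/\epsilon$ and $kN>1/\epsilon$ separately gives
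$$\frac{\ln(e+kN)}{kN}\le\frac{\ln(e+1/\epsilon)}H\Big(\frac H{kN}+H\epsilon\Big).$$
The theorem follows. ∎

### A.5 Proof of Theorem 5.2

We may assume $H\epsilon\le1$, since otherwise the bound is trivial. Note that $L\ge1$, $M\le H/\epsilon$ and $H\le N$.

Let $\sigma_t$ be the first-mistake map of the consistent hypothesis in iteration $t$, and put $e_t'=\mathbb EP_t(\sigma_t<\infty)$. Then $e_t\le e_t'+\epsilon$. For iterations $u<u'$, define
$$B_{u,u'}=\{\tau:\ |\tau|\le M,\ \sigma_{u'}(\tau)<\infty,\ \sigma_{u'}(\tau)\le\sigma_u(\tau)+L\}.$$

A fresh episode of iteration $u$ with ideal trajectory $\tau\in B_{u,u'}$ follows $\tau$ to position $\sigma_{u'}(\tau)$ with probability at least $\lambda=\epsilon2^{-L}/M$. Indeed, if $\sigma_u(\tau)$ is finite, it suffices that a burst starts there and guesses correctly. If it is infinite, it suffices that no burst occurs. By (4),
$$\mathbb EP_u(B_{u,u'})\le\frac{5\ln(e+NH)}{\lambda N}\le\frac{CH}{\epsilon^2\sqrt N}\le CH\epsilon. \tag{7}$$

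Put $k=4\lceil3H/L\rceil$ and $\eta=Hk^2\epsilon$, and fix $t>k$. For $t-k\le u<t$, let $G_u$ be the set in Lemma A.1 for the pair $(P_t,P_u)$. Under $P_t$, discard three kinds of trajectories:

- those longer than $M$, of mass at most $\epsilon$;
- those outside more than $k/2$ of the sets $G_u$, of mass at most $8\eta$;
- those in some $G_u\cap B_{u,u'}$ with $t-k\le u<u'\le t$.

Since $P_t\le4P_u$ on $G_u$, inequality (7) bounds the expected mass of the third kind by $C\eta$.

Consider a remaining $\tau$ with $\sigma_t(\tau)<\infty$. Starting at $t$, go backward through the iterations $u$ with $\tau\in G_u$. There are at least $k/2$ of them. At each step the first-mistake position remains finite and decreases by more than $L$. Hence at least $k/4$ iterations satisfy $\sigma_u(\tau)\le|\tau|-kL/4$.

By Markov's inequality, (3) and Lemma A.1, these trajectories have expected mass at most
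$$4\gamma^{kL/4}\Big(2\max_{t-k\le u<t}e_u'+2\eta\Big).$$
Since $\gamma^{kL/4}\le\exp(-3)<1/16$, we get
$$e_t'\le\tfrac12\max_{t-k\le u<t}e_u'+CHk^2\epsilon.$$
Conclude by induction as in A.4, using $k\le C(1+H/\ln N)$. ∎

### A.6 Proof of Theorem 5.3

Use the notation of A.4 with $n=1$ and $P^j=P$. Let every $G^j$ contain all records, and let $\ell$ be the power of two in $[D,2D)$.

Lemmas A.3 and A.4 do not use geometric termination. Lemma A.5 uses it only for early mistakes, and here there are none. If the size condition of Lemma A.5 fails, then $m<2^{20}\ell/\rho^2$, and (5) holds trivially for large enough $C$. Thus (5) holds for every $\rho=4^{-i}$ with $i\ge1$. Since $q\le1$, iterating it gives
$$q(1/4)\le\frac{Cd\ell}m\sum_{i\ge0}2^{-11i}4^{5(i+1)}=O(dD/m).$$

The majority vote can err on $\tau$ only if $X(\tau)\ge m/2$. This proves (a). The derivation of (6), with $\eta=0$ and $D$ in place of $H$, proves (b).

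For (c), use the class of Section 4.1 with a uniformly random $\omega$, and put $p=\min\{1,dD/(4m)\}$. With probability $p$, a record chooses a uniform $i$ and lists the first $D$ live states on the path $\omega^i$. Otherwise it consists of the hub alone.

Each run in tree $i$ reveals at most two new bits in expectation. So the final frontier of that tree has expected length at most $2mp/d\le D/2$. With probability at least $1/2$ its length is less than $D$, and then the record contains the frontier state. Any output errs at that state with conditional probability $1/2$. The expected error is therefore at least $p/4$. ∎
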